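# Native Solving versus Order-Free Translation for Hybrid MKNF Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid MKNF knowledge bases join nonmonotonic rules with an ontology. A conflict-driven solver can treat them natively, by learning nogoods from an ontology reasoner, or it can run on a translation into an ordinary logic program. This paper determines when translation can match native solving, measuring both by the length of resolution refutations from the solver's nogoods. We consider every fixed $\mathcal{SHI}$ ontology and all translations that are function-free, independent of the data, and without a built-in order on individuals. If the ontology is Datalog-rewritable, every rule base has a translation that simulates native solving with polynomial overhead. Otherwise, there is a rule base with databases of size $O(n)$ that are refuted natively in linear length, while every translation into a normal program needs length $2^{\Omega(n)}$. This bound is unconditional and tight, and it covers some ontologies with polynomial-time entailment. In the other direction, native solving needs exponentially many entailment nogoods in the worst case whenever the ontology has arbitrarily large minimal explanations.

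## 1 Introduction

Many applications need an ontology to classify their objects and nonmonotonic rules to decide what to do with them. Hybrid MKNF knowledge bases (HMKNF-KBs) provide both, and let conclusions flow freely between the two components (Motik and Rosati 2010).

There are two ways to bring the conflict-driven search of answer set programming (ASP) to this formalism. The first is *translation*: replace the ontology by rules and run an existing solver. Lightweight ontologies have been handled this way in dl-programs (Heymans et al. 2010) and, under the well-founded semantics, in NoHR (Kasalica et al. 2020). The second is *native solving*, where the solver consults an ontology reasoner and records its answers as nogoods. Kinahan et al. (2024) develop the nogoods for such a solver. They leave open whether a known translation into dl-programs (Eiter and Šimkus 2015) would be equally powerful. That translation still calls a reasoner, and behind their question lies a more basic one. Does the solver need to call a reasoner at all, or would a clever enough encoding do as well?

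Expressive power does not settle this. Normal programs capture NP (Schlipf 1995), so if entailment in the ontology takes polynomial time, every normal rule base has a translation. The question concerns the cost of search. A negative answer must exclude all encodings, including those that guess auxiliary relations of high arity or exploit unfounded-set propagation.

We answer the question for every $\mathcal{SHI}$ ontology. Cost is the length of a shortest refutation. A translation is any function-free program that is correct for all databases and has no built-in order on individuals. If the ontology is Datalog-rewritable, translation simulates native solving with polynomial overhead. If it is not, then for one rule base every normal translation needs exponentially many steps on inputs that a native solver refutes with one entailment nogood. The proof also shows that no normal order-free encoding of a finite-domain constraint satisfaction problem (CSP) of unbounded width has subexponential refutations.

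Section 3 defines refutations and states the dichotomy, and Sections 4 and 5 prove its two halves. Section 6 shows that native solving has its own exponential weakness. We close with related and future work.

## 2 Preliminaries

**Ontologies:**

Unless stated otherwise, $\mathcal O$ is a satisfiable TBox in $\mathcal{SHI}$, that is, $\mathcal{ALC}$ with inverse roles, role inclusions and transitive roles. Assertions about individuals are placed among the rules as facts. We fix the set $\Sigma$ of those predicates of $\mathcal O$ that rules may use, possibly all of them.

An *ABox* is a finite set of ground $\Sigma$-atoms. A *goal* is a ground $\Sigma$-atom or $\bot$, which we treat as a false nullary predicate. We write $S\models_{\mathcal O}g$ if $\mathcal O\cup S$ entails $g$ in first-order logic.

**Hybrid MKNF Knowledge Bases:**

A rule $r$ has a disjunctive head $head(r)$, a positive body $body^+(r)$ and a negative body $body^-(r)$, all finite sets of function-free atoms. It is *normal* if its head has at most one atom. A *program*, or *rule base*, is a finite set of rules.

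For a ground HMKNF-KB $\mathcal K=(\mathcal P,\mathcal O)$, let $\mathbf{KA}(\mathcal K)$ be the set of atoms of $\mathcal P$, and $\mathbf{KA}(\mathcal O)$ the set of $\Sigma$-atoms among them. A set $I\subseteq\mathbf{KA}(\mathcal K)$ is *saturated* if $I\cap\mathbf{KA}(\mathcal O)$ entails neither $\bot$ nor any atom of $\mathbf{KA}(\mathcal O)\setminus I$. The reduct $\mathcal P^I$ drops the rules whose negative body meets $I$ and deletes the remaining negative bodies.

We call $I$ a *model* of $\mathcal K$ if it is minimal among the saturated sets that satisfy $\mathcal P^I$. This is the usual finite representation of MKNF models (Motik and Rosati 2010). Without an ontology, models are answer sets.

**Databases and Translations:**

A *database* $D$ is a finite nonempty set of constants with a set of facts over them. Its size $|D|$ counts both. The ground program $\mathcal P[D]$ consists of these facts and all instances of the rules of $\mathcal P$ over the constants of $\mathcal P$ and $D$. Variables thus range over named individuals, as under DL-safety. There are no built-in relations, although the fact $Eq(x,x)$ defines equality.

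**Definition 1.** A *translation* of a rule base $\mathcal P$ is a program $T$ such that, for every database $D$ over $\Sigma$ and the predicates of $\mathcal P$, the HMKNF-KB $(\mathcal P[D],\mathcal O)$ has a model if and only if $T[D]$ has an answer set.

A translation may rewrite $\mathcal P$ in any way. It may introduce new predicates and new constants, which databases do not use. It is *order-free* in that it is given no order on the individuals.

**Definition 2.** $\mathcal O$ is *Datalog-rewritable* if there is a constant-free definite program $\Pi$, with no $\Sigma$-predicate in a head and with a predicate $R^*$ for each $R\in\Sigma\cup\{\bot\}$, such that the following holds. For every $\Sigma$-database $D$ and every goal $R(\bar u)$ over its constants, $D\models_{\mathcal O}R(\bar u)$ if and only if $R^*(\bar u)$ is in the least model of $\Pi[D]$.

## 3 Nogoods and Refutations

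We write each nogood as the clause that forbids it. The variables are the atoms of $\mathbf{KA}(\mathcal K)$, a variable $\beta(r)$ for each rule, a variable $\beta(r,a)$ for each $a\in head(r)$, and a variable $\beta_{\mathcal O}(g)$ for each $g\in\mathbf{KA}(\mathcal O)\cup\{\bot\}$. For $L\subseteq\mathbf{KA}(\mathcal K)$, let $Ext(L)$ be the set of rules whose head meets $L$ and whose positive body does not.

**Definition 3.** The *axioms* of a ground HMKNF-KB are the following clauses, where $S$ ranges over subsets of $\mathbf{KA}(\mathcal O)$.

- **(Conj)** The clauses defining $\beta(r)$ as the conjunction of the body literals of $r$, and $\beta(r,a)$ as $\beta(r)\wedge\bigwedge_{b\in head(r)\setminus\{a\}}\neg b$.
- **(Rule)** $\neg\beta(r)\vee\bigvee head(r)$.
- **(Sup)** $\neg a\vee\beta_{\mathcal O}(a)\vee\bigvee_{r:\,a\in head(r)}\beta(r,a)$, omitting $\beta_{\mathcal O}(a)$ if $a\notin\mathbf{KA}(\mathcal O)$.
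- **(Sat)** $\neg\beta_{\mathcal O}(g)\vee g$, omitting $g$ if it is $\bot$.
- **(Ent⁺)** $\beta_{\mathcal O}(g)\vee\bigvee_{b\in S}\neg b$, provided $S\setminus\{g\}\models_{\mathcal O}g$.
- **(Ent⁻)** $\neg\beta_{\mathcal O}(a)\vee\bigvee S$, provided $\mathbf{KA}(\mathcal O)\setminus(S\cup\{a\})\not\models_{\mathcal O}a$.
- **(Loop)** $\neg a\vee\bigvee_{r\in Ext(L)}\lambda_r\vee\bigvee S$, provided $\mathbf{KA}(\mathcal O)\setminus(S\cup L)$ entails no atom of $L\cap\mathbf{KA}(\mathcal O)$. Here $L$ is any set of atoms, $a\in L$, and each $\lambda_r$ is $\beta(r)$ or the negation of an atom of $head(r)\setminus L$.

The axioms of a ground program are obtained by taking $\mathbf{KA}(\mathcal O)=\emptyset$ and omitting (Sat), (Ent⁺) and (Ent⁻). A *refutation* is a resolution derivation of the empty clause from axioms. Its *length* is its number of clauses.

For programs, these are the nogoods of Gebser et al. (2012, 2013). Sharing one variable among rules with equal bodies changes lengths only polynomially. For HMKNF-KBs, the axioms include all completion and loop nogoods of Kinahan et al. (2024). We have relaxed their proviso for loops, which asks that $\bigvee L$ not be entailed. Example 1 shows why.

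**Proposition 1.** *For any equality-free first-order ontology, a ground HMKNF-KB has a refutation if and only if it has no model.*

*Proof.* We show that the axioms are satisfiable exactly when there is a model.

Given a model $I$, evaluate the rule variables by their definitions, and make $\beta_{\mathcal O}(g)$ true when $(I\cap\mathbf{KA}(\mathcal O))\setminus\{g\}$ entails $g$. All axioms other than (Sup) and (Loop) hold directly. If (Sup) failed, then $I\setminus\{a\}$ would be saturated and satisfy $\mathcal P^I$. If (Loop) failed, the same would hold for $I\setminus L$. Both contradict minimality.

Conversely, let $I$ be the set of true atoms in a satisfying assignment. It is saturated by (Ent⁺) and (Sat), and it satisfies $\mathcal P^I$ by (Conj) and (Rule). Suppose some $J\subsetneq I$ has both properties. Then $L=I\setminus J$ and $S=\mathbf{KA}(\mathcal O)\setminus I$ meet the proviso of (Loop). Each $r\in Ext(L)$ has a false body or a head atom in $J$, so some instance of (Loop) is false. ∎

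**Example 1.** Let $\mathcal O=\{\top\sqsubseteq A\sqcup B\}$, and let $\mathcal P$ consist of $A(u)\leftarrow B(u)$, $B(u)\leftarrow A(u)$ and $\leftarrow\mathbf{not}\,A(u)$. There is no model, since $\emptyset$ is saturated and satisfies the reduct for $L=\{A(u),B(u)\}$. However, $\mathcal O$ entails $\bigvee L$. The original proviso therefore yields no nogood for $L$, and nothing excludes this set.

Conflict analysis derives each learned nogood by at most as many resolution steps as there are variables. A lower bound on refutation length therefore applies to every solver that propagates and learns from these axioms, whatever its decision, restart and deletion policies. An upper bound says that a short refutation exists, not that a given heuristic finds it. Work done inside the ontology reasoner is not counted.

We can now state the main result.

**Theorem 1.** *Let $\mathcal O$ be a satisfiable $\mathcal{SHI}$ TBox, and let translations be as in Definition 1.*

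1. *If $\mathcal O$ is Datalog-rewritable, then every rule base $\mathcal P$ has a translation $T$, normal if $\mathcal P$ is, with the following property. Each refutation of $(\mathcal P[D],\mathcal O)$ of length $\ell$ yields a refutation of $T[D]$ of length $\ell\cdot\mathrm{poly}(|D|)$.*
2. *Otherwise, there are a normal rule base $\mathcal P_0$ with at most one rule and, for infinitely many $n$, databases $D_n$ of size $O(n)$ such that:*
   - *$(\mathcal P_0[D_n],\mathcal O)$ has a refutation of length $O(n)$ that uses one entailment nogood;*
   - *for every normal translation $T$ of $\mathcal P_0$, all refutations of $T[D_n]$ have length $2^{\Omega(n)}$;*
   - *some normal translation of $\mathcal P_0$ achieves length $2^{O(n)}$.*

*It is decidable which case holds.*

## 4 Rewritable Ontologies

Let $\Pi$ be as in Definition 2. The variable $\beta_{\mathcal O}(g)$ says that $g$ follows from the *other* true atoms. To reproduce it we use a separate copy of $\Pi$ for each goal, much as Heymans et al. (2010) use separate copies for dl-atoms with different inputs.

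**Definition 4.** Let $\mathcal K=(\mathcal P,\mathcal O)$ be ground. The program $\mathcal K^\dagger$ consists of $\mathcal P$ and the following rules for each $g\in\mathbf{KA}(\mathcal O)\cup\{\bot\}$:

- the *copy rules*, obtained by grounding $\Pi$ over the constants at hand and renaming each atom $b$ to a new atom $b^g$;
- the *input rules* $b^g\leftarrow b$, for $b\in\mathbf{KA}(\mathcal O)\setminus\{g\}$;
- the *output rule* $g\leftarrow ent(g)$, where $ent(R(\bar u))$ is the atom $R^*(\bar u)^g$. For $g=\bot$ this is a constraint.

For $W\subseteq\mathbf{KA}(\mathcal K)$, let $W^\uparrow$ be the closure of $W$ under the copy and input rules. By Definition 2,

$$ent(g)\in W^\uparrow\iff (W\cap\mathbf{KA}(\mathcal O))\setminus\{g\}\models_{\mathcal O}g.\tag{1}$$

**Lemma 1.** *The answer sets of $\mathcal K^\dagger$ are the sets $I^\uparrow$ where $I$ is a model of $\mathcal K$. If each $\beta_{\mathcal O}(g)$ is renamed to $ent(g)$, then every axiom of $\mathcal K$ has a subclause derivable from the axioms of $\mathcal K^\dagger$ in polynomially many steps.*

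*Proof.* By (1), $J^\uparrow$ satisfies the output rules exactly when $J$ is saturated. The reduct of $\mathcal K^\dagger$ for a set $M$ consists of the new rules and $\mathcal P^I$, where $I=M\cap\mathbf{KA}(\mathcal K)$. Any set $N$ satisfying it contains $(N\cap\mathbf{KA}(\mathcal K))^\uparrow$, which also satisfies it. Its minimal models are therefore the sets $J^\uparrow$ with $J$ minimal among the saturated sets satisfying $\mathcal P^I$. This proves the first claim.

For the second, (Conj) and (Rule) are unchanged. The output rules give (Sat). Resolving (Sup) of $\mathcal K^\dagger$ with (Conj) for the output rule gives (Sup) of $\mathcal K$. For (Ent⁺), resolve along the Horn derivation of $ent(g)$ from $S$ given by (1).

For (Ent⁻), put $W=\mathbf{KA}(\mathcal O)\setminus S$ and let $U$ be the set of new atoms outside $W^\uparrow$. By (1), $ent(a)\in U$. No copy rule is in $Ext(U)$, because $W^\uparrow$ is closed under these rules. An input rule $b^g\leftarrow b$ in $Ext(U)$ has $b\notin W$, so $b\in S$. Take the axiom (Loop) for $U$ and $ent(a)$, and use (Conj) to replace each body variable by its atom $b$.

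For (Loop), put $W=\mathbf{KA}(\mathcal O)\setminus(S\cup L)$, and let $U$ consist of $L$ and the new atoms outside $W^\uparrow$. The rules of $\mathcal P$ external to $U$ are those external to $L$. As before, no copy rule is external, and an external input rule has its body atom in $S$. For $b\in L\cap\mathbf{KA}(\mathcal O)$, the proviso and (1) give $ent(b)\in U$, so no output rule is external. The axiom (Loop) for $U$ and $a$, with the same $\lambda_r$, gives the required subclause. ∎

*Proof of Theorem 1(1).* We must obtain $\mathcal K^\dagger$, for $\mathcal K=(\mathcal P[D],\mathcal O)$, from a program independent of $D$. Let $T$ contain a copy of $\mathcal P$ with primed predicates, and $Q'(\bar x)\leftarrow Q(\bar x)$ for each predicate $Q$ that $D$ may use. Membership in $\mathbf{KA}(\mathcal O)$ is defined by the rules $Voc_R(\bar y)\leftarrow R(\bar y)$ and a fact $Voc_R(\bar s)$ for each $\Sigma$-atom $R(\bar s)$ of $\mathcal P$.

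For the goals $R(\bar y)$, add non-ground copy, input and output rules whose new predicates carry $\bar y$ as extra arguments. They read and write primed atoms. Guards defined without recursion from $Voc$ and $Eq$ select the instances that belong to $\mathcal K^\dagger$.

The values of the guards and the unprimed atoms are derivable as unit clauses from (Conj), (Rule) and (Sup) in polynomially many steps. Simplifying $T[D]$ by these values leaves $\mathcal K^\dagger$ up to renaming, so $T$ is a translation. Each axiom of $\mathcal K^\dagger$ follows from the corresponding axiom of $T[D]$ by resolving with these units and with the negated variables of the deleted rules. Now apply Lemma 1, noting that replacing axioms by subclauses does not lengthen a refutation. ∎

## 5 Non-Rewritable Ontologies

The lower bound cannot inspect the translation, about which we know only that it is correct. We build two databases that look alike locally, of which only the first admits a model. Correctness supplies an answer set for the first. We use that answer set to defeat every short refutation for the second.

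### 5.1 Expressing Linear Equations

We first pass from ontologies to finite structures, following Lutz and Wolter (2012) and Bienvenu et al. (2014). Homomorphisms from an ABox are understood to be defined on the constants of the goal as well.

**Lemma 2.** *One can compute a finite $\Sigma$-structure $B$ such that $S\not\models_{\mathcal O}R(\bar u)$ if and only if some homomorphism $h:S\to B$ has $h(\bar u)\notin R^B$.*

*Proof.* Write the concept inclusions of $\mathcal O$ as $\top\sqsubseteq C_{\mathcal O}$ in negation normal form, and take a new concept name $Mark$. Let $\Gamma$ contain $C_{\mathcal O}$, all concept names and their negations, and $\forall R.\neg Mark$ for every role $R$. Close $\Gamma$ under subconcepts and under changing the outer role of $\forall R.C$. Let $B$ be the $\Sigma$-part of the disjoint union of all models of $\mathcal O$ with at most $2^{|\Gamma|}$ elements, up to isomorphism. This union is a model of $\mathcal O$, which proves the "if" direction.

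Conversely, take a model of $\mathcal O\cup S$ in which $R(\bar u)$ is false. If $R$ is a role, let $Mark$ hold only at $u_2$, so that $u_1$ satisfies $\forall R.\neg Mark$. Identify elements that satisfy the same concepts of $\Gamma$. Interpret each concept name by its image. Interpret each role by its image together with the transitive closures of the images of its transitive subroles. The role axioms then hold.

By induction, every concept of $\Gamma$ that is true at an element is true at its class. The only case needing attention is $\forall R'.C$ along a path of images of edges of a transitive subrole $R''$. There, $\forall R''.C$ passes along the path and gives $C$ at its end. The quotient is thus a small model of $\mathcal O\cup S$ in which $R(\bar u)$ is still false. ∎

A finite relational structure $H$ has *bounded width* if a Datalog program recognizes the finite structures that have no homomorphism to $H$. A formula is *primitive positive* if it is built from atoms and equalities by $\wedge$ and $\exists$. We use the following theorem of Barto and Kozik (2014), in the form given by Barto et al. (2017); see also Bodirsky (2026, Theorem 15.62).

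**Bounded Width Theorem.** *Bounded width is decidable. If $H$ does not have bounded width, then there are a prime $p$, a number $d$, maps $f:\mathbb Z_p\to H^d$ and $f':H^d\to\mathbb Z_p$, and primitive positive formulas $\varphi_c(\bar x,\bar y,\bar z)$ for $c\in\mathbb Z_p$, such that*

$$\begin{aligned}i+j+l=c&\ \Longrightarrow\ H\models\varphi_c(f(i),f(j),f(l)),\\ H\models\varphi_c(\bar x,\bar y,\bar z)&\ \Longrightarrow\ f'(\bar x)+f'(\bar y)+f'(\bar z)=c.\end{aligned}\tag{2}$$

**Definition 5.** Consider an ABox $S_0$, a goal $g$, and finite sets $\Phi_c(\bar x,\bar y,\bar z,\bar w)$ of $\Sigma$-atoms for $c\in\mathbb Z_p$. The displayed variables are distinct, and $\bar x,\bar y,\bar z$ have the same length $d$. Constants occurring in these objects are called *fixed*.

Let $\mathcal E$ be a system of equations $\xi+\xi'+\xi''=c$ over $\mathbb Z_p$. Give each unknown $d$ new constants and each equation $|\bar w|$ new constants. The ABox $S(\mathcal E)$ consists of $S_0$ and the corresponding instance of $\Phi_c$ for each equation. We say that $\mathcal O$ *expresses equations modulo $p$* if these objects can be chosen so that $S(\mathcal E)\models_{\mathcal O}g$ exactly when $\mathcal E$ is unsolvable.

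**Lemma 3.** *If $\mathcal O$ is not Datalog-rewritable, it expresses equations modulo some prime.*

*Proof.* For $R\in\Sigma\cup\{\bot\}$, preorder the tuples outside $R^B$ by putting $\bar t\le\bar t'$ if an endomorphism of $B$ maps $\bar t$ to $\bar t'$. For maximal $\bar t$, let $B_{\bar t}$ be $B$ with new unary relations $U_i=\{t_i\}$. By Lemma 2, $S\models_{\mathcal O}R(\bar u)$ if and only if $S\cup\{U_i(u_i)\}_i$ maps to none of the $B_{\bar t}$.

Suppose all these structures have bounded width. Take their Datalog programs, renamed apart, and add arguments $\bar y$ to all predicates outside $\Sigma$. Add the facts $U_i(y_i,\bar y)$, and define $R^*(\bar y)$ as the conjunction of their outputs. This is a Datalog rewriting of $\mathcal O$.

So some $B_{\bar t}$ has unbounded width. Let $H$ be its core and $\pi$ a retraction onto $H$. Then $H$ contains $\bar t$ and has unbounded width, so (2) holds for it. Allow elements of $H$ as parameters in the $\varphi_c$, and choose $d$ minimal.

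We next remove equalities. Write $U_i(x)$ as $x=t_i$, and eliminate by substitution the equalities that involve quantified variables. A remaining equality holds at $(f(i),f(j),f(l))$ whenever $i+j+l=c$, and any two of $i,j,l$ can be chosen freely. Unless it is trivial, it therefore makes a coordinate of $f$ constant or two coordinates equal. That coordinate could then be replaced throughout by a parameter or by the other coordinate. This preserves (2) and contradicts the choice of $d$. Hence $\varphi_c$ has the form $\exists\bar w\bigwedge\Phi_c$, with $\Phi_c$ a set of $\Sigma$-atoms.

Let $S_0$ be the set of $\Sigma$-atoms true in $H$, and let $g=R(\bar t)$. By (2), $\mathcal E$ is solvable if and only if some homomorphism $S(\mathcal E)\to H$ fixes $H$ pointwise. Such a map shows that $S(\mathcal E)\not\models_{\mathcal O}g$.

Conversely, let $h:S(\mathcal E)\to B$ have $h(\bar t)\notin R^B$. The endomorphism $h\pi$ shows $\bar t\le h(\bar t)$, so by maximality some endomorphism $h'$ maps $h(\bar t)$ to $\bar t$. Then $\pi h'h$ maps $S(\mathcal E)$ to $H$ and fixes $\bar t$. Its restriction to the core $H$ is an automorphism. Composing with the inverse gives a homomorphism that fixes $H$ pointwise. ∎

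**Example 2.** Let $\Sigma=\{Zero,Sum,r_1,r_2,r_3\}$, and let $\mathcal O$ consist of

$$A_i\sqsubseteq\forall r_i.Zero,\qquad\neg A_i\sqsubseteq\forall r_i.\neg Zero\quad(i=1,2,3),\qquad Sum\sqsubseteq A_1\oplus A_2\oplus A_3,$$

where $\oplus$ abbreviates exclusive or. An ABox is a linear system over $\mathbb Z_2$ in the truth values of the atoms $Zero(u)$ and $A_i(u)$, so Gaussian elimination decides entailment in polynomial time.

Give an individual the value $0$ if it is in $Zero$, and $1$ otherwise. A $Sum$ individual with successors $x,y,z$ along $r_1,r_2,r_3$ then states $x+y+z=0$. With a fixed constant $o$, two such individuals state $x+y+z=o$. Reading $o$ as the right-hand side $1$, a system is unsolvable exactly when $Zero(o)$ is entailed. So this $\mathcal{ALC}$ ontology expresses equations modulo 2.

### 5.2 Twin Databases

From now on, $\mathcal O$ expresses equations modulo $p$, with goal $g=R(\bar t)$.

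Fix an infinite family of connected cubic bipartite graphs $G=(V,E)$ and a constant $\kappa>0$ such that every set $U$ of at most half the vertices has at least $\kappa|U|$ outgoing edges. Such families exist (e.g., Marcus et al. 2015). Put $n=|V|$, and assume that $n$ is large. Let $c_v=1$ at one vertex and $c_v=0$ elsewhere. The Tseitin system

$$\sum_{e\ni v}z_e=c_v\qquad(v\in V)\tag{3}$$

is unsolvable over $\mathbb Z_p$, as summing over each side of $G$ shows.

We make it symmetric in the manner of Cai et al. (1992) and Atserias et al. (2009). For $\delta\in\{0,1\}$, the system $\mathcal E^\delta$ has unknowns $\xi_{e,i}$ for $e\in E$ and $i\in\mathbb Z_p$. For each vertex $v$ with edges $e_1,e_2,e_3$ and each $\bar\imath\in\mathbb Z_p^3$, it has an equation with index $(v,\bar\imath)$:

$$\xi_{e_1,i_1}+\xi_{e_2,i_2}+\xi_{e_3,i_3}=\delta c_v+i_1+i_2+i_3.$$

The assignment $\xi_{e,i}=i$ solves $\mathcal E^0$, whereas $\mathcal E^1$ contains a copy of (3).

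Let $\mathcal P_0=\{\leftarrow R(\bar x),Goal(\bar x)\}$ and $D^\delta=S(\mathcal E^\delta)\cup\{Goal(\bar t)\}$. If $g=\bot$, omit the rule and the $Goal$ fact. We name new constants after the indices of their unknowns and equations, so both databases have the same constants. They have size $O(n)$, and $(\mathcal P_0[D^\delta],\mathcal O)$ has a model exactly when $\delta=0$.

**Positions:**

Put $w=\kappa n/3$. If $X\subseteq E$ and $|X|\le w$, then $G-X$ has a *large* component, with more than $n/2$ vertices. Otherwise, summing the outgoing edges of all components would give $2|X|\ge\kappa n$.

Let $A_v$ be the affine space of assignments to $E$ that satisfy (3) except possibly at $v$. Alternately adding and subtracting a value along a path changes only the sums at its two ends. It follows that $A_v$ is nonempty. It also follows that the projection of $A_v$ to $X$ is the same for all $v$ in the large component of $G-X$. Call this projection $Sol(X)$.

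**Definition 6.** A *position* is an element $\sigma$ of $Sol(X)$ for some $X$ with $|X|\le w$. We write $\operatorname{dom}\sigma=X$.

If $X\subseteq Y$ and $|Y|\le w$, then $Sol(X)$ and $Sol(Y)$ are projections of the same $A_v$. So restrictions of positions are positions, and every position extends to any larger domain of size at most $w$. A position defined on all three edges at a vertex satisfies (3) there, since that vertex is outside the large component.

**Shifts:**

The *support* of a constant of $\xi_{e,i}$ is $\{e\}$. The support of a constant of equation $(v,\bar\imath)$ is the set of edges at $v$. All other constants have empty support. The support $\operatorname{supp}(\cdot)$ of a ground atom or rule is the union of the supports of its constants.

A position $\sigma$ acts on the constants whose support lies in its domain. It sends the constants of $\xi_{e,i}$ to the corresponding constants of $\xi_{e,i+\sigma(e)}$. It sends those of $(v,\bar\imath)$ to those of $(v,\bar\imath+(\sigma(e_1),\sigma(e_2),\sigma(e_3)))$, and it fixes the rest. This *shift* is a permutation that preserves supports. The image $\sigma\cdot a$ of an atom depends only on the values of $\sigma$ on $\operatorname{supp}(a)$.

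**Lemma 4.** *If $\operatorname{supp}(a)\subseteq\operatorname{dom}\sigma$, then $a\in D^1$ if and only if $\sigma\cdot a\in D^0$.*

*Proof.* The facts of $S_0$ and the $Goal$ fact are fixed by shifts and belong to both databases. So suppose that $a\in D^1$ or $\sigma\cdot a\in D^0$ arises from an equation at a vertex $v$. Restrict $\sigma$ to $\operatorname{supp}(a)$ and extend the result to a position $\tau$ on the edges at $v$. The values of $\tau$ sum to $c_v$. Hence $\tau$ maps the equations of $\mathcal E^1$ at $v$ bijectively to those of $\mathcal E^0$, preserving right-hand sides. It therefore maps their facts bijectively as well, and $\tau\cdot a=\sigma\cdot a$. ∎

### 5.3 Borrowing an Answer Set

Let $T$ be a normal program with at most $k\ge1$ variables per rule that mentions no constant of the databases. Suppose that $T[D^0]$ has an answer set $M$. Put $s=3k$.

The variables $\beta(r)$ and $\beta(r,a)$ of $T[D^1]$ receive the support of $r$. Every propositional variable then has a support of at most $s$ edges. A position $\tau$ gives a value to each variable whose support it covers. An atom $a$ is true when $\tau\cdot a\in M$. The variables $\beta(r)$ and $\beta(r,a)$ are true when the body of $r$ is.

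**Definition 7.** A position $\sigma$ is *small* if $|\operatorname{dom}\sigma|\le w-s$. A small position *falsifies* (respectively, *forces*) a literal if the literal is false (respectively, true) in every position that extends $\sigma$ and covers its support. It *falsifies* a clause if it falsifies all its literals. It *decides* a clause if it falsifies the clause or forces one of its literals.

These properties pass to small extensions. No small position both forces and falsifies a literal, because an extension covering the support exists.

**Lemma 5.** *No small position falsifies an axiom of $T[D^1]$.*

*Proof.* Let $\sigma$ be small. For (Conj) and (Rule) with rule $r$, extend $\sigma$ to a position $\tau$ covering $\operatorname{supp}(r)$. Then (Conj) holds by definition. Moreover, $\tau\cdot r$ is a rule of $T[D^0]$: it is either an instance of the same rule of $T$ or, by Lemma 4, a fact of $D^0$. Since $M$ satisfies it, (Rule) holds in $\tau$.

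As $T$ is normal, (Loop) has the form $\neg a_0\vee\bigvee_{r\in Ext(L)}\beta(r)$. Suppose that $\sigma$ falsifies it. Each atom of $M$ has a *stage*, at which it enters the least model of the reduct of $T[D^0]$. Consider the pairs $(a,\tau)$ in which $a\in L$, the position $\tau$ extends $\sigma$ to the domain $\operatorname{dom}\sigma\cup\operatorname{supp}(a)$, and $\tau\cdot a\in M$. Such a pair exists because $\sigma$ forces $a_0$. Choose one that minimizes the stage of $\tau\cdot a$.

Some rule $r'$ of $T[D^0]$ has head $\tau\cdot a$, a body true in $M$, and positive body atoms of smaller stage. Extend $\tau$ to a position $\tau'$ on $\operatorname{dom}\sigma\cup\operatorname{supp}(r')$, and let $r$ be the preimage of $r'$ under its shift. Then $r$ is a rule of $T[D^1]$, using Lemma 4 if $r'$ is a database fact. Its head is $a$, and $\beta(r)$ is true in $\tau'$.

No $b\in body^+(r)$ lies in $L$, since $b$ and a restriction of $\tau'$ would form a pair of smaller stage. So $r\in Ext(L)$ and $\sigma$ does not falsify $\beta(r)$, a contradiction.

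Finally, $\beta(r,a)$ and $\beta(r)$ have the same values. A position falsifying (Sup) for $a$ would thus falsify (Loop) for $\{a\}$. ∎

### 5.4 Deciding Clauses

A clause can mention all individuals at once, so we cannot hope to cover its support by a position. We show that, after a random choice of position, a few further edges suffice to decide it. The argument adapts the small-restriction switching lemma of Segerlind et al. (2004), which Alekhnovich (2011) applied to linear systems. Linear independence takes the place of disjointness of terms.

A *tree* is a finite rooted tree labelled by positions, with the empty position at the root. The children of an inner node $\tau$ are all its extensions to one domain, which may depend on $\tau$. We require all domains to have size at most $w/8$. A position $\rho$ with at most $w/2$ edges is *good* for a clause and a tree if $\rho\cup\tau$ decides the clause for every leaf $\tau$ such that $\rho\cup\tau$ is a position.

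Choose $Y\subseteq E$ by including each edge independently with probability $\theta=\kappa/18$. Its expected size is $w/4$, so $|Y|\le w/2$ with probability at least $1/2$. In that case, choose $\rho$ uniformly from $Sol(Y)$.

**Lemma 6.** *There is $\varepsilon'>0$, depending only on $s$, $p$ and $\kappa$, such that for large $n$ every clause $C$ has a tree with*

$$\Pr\big[\,|Y|\le w/2\text{ and }\rho\text{ is not good}\,\big]\le2^{-\varepsilon'n}.$$

*Proof.* Put $\gamma=(\theta/p)^s$ and $\Lambda=1+\lceil 2s\ln p/\gamma\rceil$. Let $N_1=\lfloor w/(8s^2\Lambda^s)\rfloor$ and $N_j=\Lambda^{j-1}N_1$.

For $|Z\cup X|\le w$, define

$$rk(X\mid Z)=\dim Sol(Z\cup X)-\dim Sol(Z).$$

This is the rank of the coordinates in $X$ modulo those in $Z$, viewed as linear forms on the direction space of a suitable $A_v$. It is at most $|X|$ and does not increase as $Z$ grows.

*The tree.* The root has level 1. Let $\tau$ be a node of level $j\le s$ with domain $Z$. Greedily choose literals $\ell_1,\ell_2,\dots$ of $C$ that $\tau$ does not falsify and whose supports $X_i$ satisfy

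$$rk(X_i\mid Z\cup X_1\cup\dots\cup X_{i-1})=rk(X_i\mid Z)>0.\tag{4}$$

If $N_j$ literals are found, make $\tau$ a *rich* leaf. Otherwise, when no further literal can be chosen, give $\tau$ as children its extensions to $Z\cup\bigcup_iX_i$. Nodes of level $s+1$ are leaves. Every domain has at most $s(N_1+\dots+N_s)\le w/8$ edges.

When we pass to a child, the support of each literal that is still not falsified either has rank zero already or loses rank. Otherwise the literal could have been chosen. At level $s+1$ all such literals have rank zero, so they have the same value in all extensions and are forced. Leaves of that level therefore decide $C$ regardless of $\rho$.

*Rich leaves.* Let $\tau$ be a rich leaf of level $j$. For each $i$, choose a basis $X_i^\circ\subseteq X_i\setminus Z$ of $X_i$ modulo $Z$. Choose also an extension of $\tau$ that makes $\ell_i$ true, and let $\mu_i$ be its restriction to $X_i^\circ$. The values on $Z\cup X_i^\circ$ determine those on $X_i$. Hence, if $\rho$ contains $\mu_i$ and $\rho\cup\tau$ is a position, then $\rho\cup\tau$ forces $\ell_i$.

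By (4), the sets $X_i^\circ$ are disjoint and their union is linearly independent. Given $Y$ with $|Y|\le w/2$, the values of $\rho$ on those $X_i^\circ$ that lie in $Y$ are thus independent and uniform. The probability that $|Y|\le w/2$ and $\rho$ contains no $\mu_i$ is at most

$$\mathbb E_Y\prod_{i:\,X_i^\circ\subseteq Y}\big(1-p^{-|X_i^\circ|}\big)=\prod_{i=1}^{N_j}\big(1-(\theta/p)^{|X_i^\circ|}\big)\le e^{-\gamma N_j}.$$

By the choice of $\Lambda$, level $j$ has at most $p^{s(N_1+\dots+N_{j-1})}\le e^{\gamma N_j/2}$ nodes. Summing over all rich leaves gives the bound $se^{-\gamma N_1/2}$, and $N_1=\Omega(n)$. ∎

### 5.5 The Lower Bound

**Theorem 2.** *Suppose that $\mathcal O$ expresses equations modulo $p$. For every $k$ there is $\varepsilon>0$ such that the following holds for all sufficiently large graphs in the family. Let $T$ be any normal program with at most $k$ variables per rule that mentions no constant of the databases. If $T[D^0]$ has an answer set, then every refutation of $T[D^1]$ has length at least $2^{\varepsilon n}$.*

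*Proof.* Suppose that a refutation has fewer than $2^{\varepsilon'n-1}$ clauses. Fix a tree for each clause by Lemma 6. By the union bound, some position $\rho$ with at most $w/2$ edges is good for all of them.

Call a clause *reached* if its tree has a leaf $\tau$ such that $\rho\cup\tau$ is a position falsifying it. Following the tree of the empty clause and extending $\rho$ along the way shows that the empty clause is reached.

Let $C$ be reached through $\tau$, and let it be the resolvent of $C_1$ and $C_2$ on a variable $x$. Extend $\rho\cup\tau$ along the trees of $C_1$ and $C_2$ to leaves $\tau_1$ and $\tau_2$, and then to $\operatorname{supp}(x)$. The resulting position $\sigma$ has at most $w/2+3w/8+s$ edges, so it is small for large $n$.

Since $\sigma$ falsifies $C$ and gives $x$ a value, it falsifies one of the premises, say $C_1$. Its restriction $\rho\cup\tau_1$ is a position and so decides $C_1$. That restriction cannot force a literal of $C_1$, since $\sigma$ would then force it too. So $C_1$ is reached.

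Continuing in this way, we reach an axiom, contrary to Lemma 5. ∎

*Proof of Theorem 1(2).* Apply Lemma 3 and take $D_n=D^1$. For every normal translation $T$ of $\mathcal P_0$, the program $T[D^0]$ has an answer set, so Theorem 2 gives the lower bound.

Natively, we derive the facts as unit clauses and apply (Ent⁺) to $S(\mathcal E^1)$ and $g$. The proviso holds because $g$ is not itself a fact, by Lemma 4. Then (Sat) and the constraint give the empty clause in $O(n)$ steps.

For the upper bound, take the normal program that guesses a homomorphism from the $\Sigma$-facts to $B$, and one more for each fact $Goal(\bar u)$. Constraints require the latter to send $\bar u$ outside $R^B$. By Lemma 2 this is a translation. On $D_n$ it guesses $O(n)$ atoms, and unit propagation refutes each assignment to them.

To decide which case holds, test the structures $B_{\bar t}$ for bounded width. If all pass, the proof of Lemma 3 gives a rewriting. If one fails, that proof and Theorem 2 give the lower bound, which by part 1 excludes a rewriting. ∎

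In particular, the polynomial-time ontology of Example 2 falls under the second case. The argument also has a consequence that involves no ontology.

**Corollary 1.** *Let $H$ be a finite relational structure without bounded width, such as the triangle that defines graph 3-colouring. Let $T$ be a normal order-free program such that $T[D]$ has an answer set exactly when $D$ maps homomorphically to $H$. Then, for infinitely many $n$, some negative instance of size $O(n)$ requires refutations of length $2^{\Omega(n)}$.*

*Proof.* Carry out the construction of Lemma 3 with $H$ in place of $B$ and with $g=\bot$, reading "$S$ entails $\bot$" as "$S$ has no homomorphism to $H$". Neither that construction nor Theorem 2 depends on the arities of the predicates. ∎

**Scope of the Bound:**

*Program size.* In Theorem 2, $\varepsilon$ does not depend on the number of rules or constants. The program may change with $n$, and it may contain numbers with tables for their arithmetic.

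*Counting.* Suppose bodies may contain atoms $Cnt_j(\bar x)$ stating that $Q(\bar x,\bar y)$ holds for at least $j$ tuples $\bar y$, where $Q$ has arity at most $k$. Evaluate these in the candidate answer set, like negative literals. This is the usual meaning of non-recursive counting aggregates. As their axioms, admit all clauses over $Cnt_j(\bar u)$ and the atoms $Q(\bar u,\bar v)$ that the definition implies.

Lemma 5, and hence Theorem 2, still holds. Extend $\sigma$ to a position $\sigma'$ covering $\bar u$. For each support $X$ of an atom $Q(\bar u,\bar v)$, choose one extension of $\sigma'$ covering $X$, and use it to shift all such atoms with support $X$. Shifts preserve supports, so this is a bijection onto the atoms $Q(\sigma'\cdot\bar u,\bar v)$. The resulting values obey the definition and so make some literal of the axiom true.

*Order.* A program may guess an order, but it cannot be given one. On ordered databases, stratified programs capture polynomial time (see Dantsin et al. 2001). Such a program can run Gaussian elimination for Example 2 and refute $D_n$ in polynomial length. The restriction to order-free translations therefore cannot be dropped from Theorem 1(2).

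## 6 The Cost of Native Solving

A native solver has no variables for the intermediate conclusions of the ontology. It may therefore have to learn many copies of one explanation. We determine when this happens.

**Definition 8.** An *explanation* of a goal $g$ is a minimal ABox that entails $g$. The ontology is *bounded* if the sizes of all explanations have a common bound.

A bounded ontology has a non-recursive Datalog rewriting, with one rule per explanation up to renaming. Polynomially many entailment queries then determine all entailments over $\mathbf{KA}(\mathcal O)$.

**Theorem 3.** *Let $\mathcal O$ be an unbounded $\mathcal{SHI}$ TBox. For infinitely many $m$ there is a ground normal HMKNF-KB $\mathcal K_m$ over $\mathcal O$, with $O(m)$ individuals, $O(m^2)$ rules and no model, such that:*

1. *Every refutation of $\mathcal K_m$ uses at least $2^m$ axioms (Ent⁺).*
2. *A solver needs at least $2^m$ queries on $\mathcal K_m$ if it is correct for all ontologies, including ground Horn theories, and accesses the ontology only through entailment queries over $\mathbf{KA}(\mathcal O)$.*
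3. *If $\mathcal O$ is Datalog-rewritable, then $\mathcal K_m^\dagger$ has a refutation of length polynomial in $m$.*

*Proof.* Take an explanation $S$ of a goal $g$ with $|S|\ge2$. Let $F$ be the set of its constants that do not occur in $g$. The number $m=|F|$ can be made arbitrarily large.

Replace each $u\in F$ by two copies $u_0,u_1$. For $\eta\in\{0,1\}^F$, let $a[\eta]$ and $S[\eta]$ result from replacing each $u$ by $u_{\eta(u)}$. The rules of $\mathcal K_m$ are

$$Pick(u_0)\leftarrow\mathbf{not}\,Pick(u_1),\qquad Pick(u_1)\leftarrow\mathbf{not}\,Pick(u_0)\qquad(u\in F),$$

$$a[\eta]\leftarrow\{Pick(u_{\eta(u)}):u\in F\text{ occurs in }a\}\qquad(a\in S,\ \eta\in\{0,1\}^F),$$

and $\leftarrow g$ if $g\ne\bot$. Each $a$ gives at most four distinct rules. Every set satisfying the rules contains some $S[\eta]$, so there is no model.

We claim that a proper subset of $S[\eta]$ entails nothing in $(\mathbf{KA}(\mathcal O)\cup\{\bot\})\setminus S[\eta]$. By minimality, it entails neither $g$ nor $\bot$. Any other candidate $a[\eta']$ contains a constant absent from $S[\eta]$. Interpreting that constant in a disjoint second model falsifies the atom, unless the atom follows from $\mathcal O$ alone. In that case $a$ would be redundant in $S$. This proves the claim.

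Now take fewer than $2^m$ entailments $S_i\models_{\mathcal O}g_i$ over $\mathbf{KA}(\mathcal O)$, and let $\mathcal O'$ be the ground Horn theory of the implications $\bigwedge S_i\supset g_i$. Some $S[\eta]$ differs from every $S_i$. By the claim, it is saturated for $\mathcal O'$. Together with its $Pick$ atoms, it is a model of the rules with $\mathcal O'$. But $\mathcal O'$ has all the chosen entailments and, being weaker, all the non-entailments of $\mathcal O$. A solver cannot tell the two apart, which gives part 2. A refutation using only the chosen entailments would also refute the rules with $\mathcal O'$, so Proposition 1 gives part 1.

For part 3, follow the derivation in $\Pi$ that establishes $g$ from $S$. For each atom $b$ in it and each $\eta$, derive

$$b[\eta]^g\ \vee\bigvee_{u\in F\text{ in }b}\neg Pick(u_{\eta(u)}).$$

There are boundedly many such clauses for each $b$. For $b\in S$ they follow from the rules above and the input rules. For a derived atom, resolve the copies of its rule with the clauses for its body. Then eliminate the constants that occur only in the body, using the derivable clause $Pick(u_0)\vee Pick(u_1)$. Each rule instance costs a bounded number of steps. The last clause is the unit $ent(g)$, which contradicts the output rule and the constraint. ∎

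**Example 3.** The ontology $\{\exists r.A\sqsubseteq A\}$ is Datalog-rewritable and unbounded. By Theorems 1 and 3, the translation of Section 4 simulates native solving for it and can be exponentially better.

## 7 Related and Future Work

The closest results lie in the proof complexity of CSPs. Atserias and Ochremiak (2019) prove that bounded width separates polynomial from exponential refutations in several proof systems. Their results concern local encodings of the statement that a homomorphism exists. Corollary 1 assumes nothing about the meaning of the auxiliary predicates, and it admits all loop nogoods.

Grädel et al. (2019) obtain width and degree bounds that are stable under first-order changes of encoding. Passing from linear width to large length by the usual trade-off (Ben-Sasson and Wigderson 2001) requires subquadratically many propositional variables. One binary auxiliary predicate already violates this. Lemmas 5 and 6 avoid the trade-off by treating each atom of an unknown encoding as a function of a few edges. The hardness of Tseitin systems on expanders goes back to Urquhart (1987). Pang (2026) gives a general route from polynomial calculus degree to length for resolution over constant-degree polynomials. Combining it with our construction may extend Theorem 2 to some solvers with parity reasoning.

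Bienvenu et al. (2014) connect ontology-mediated queries with CSPs and show that Datalog-rewritability is decidable. Our contribution is that this property also governs the cost of stable-model search, where translations exist well beyond Datalog. Redl (2017) studies the inlining of external sources into ASP. Bessiere et al. (2009) show that small decompositions cannot reproduce some constraint propagators by unit propagation, which leaves open what clause learning can recover. The doubling construction of Theorem 3 follows the idea behind the diamond formulas for DPLL(T) (see Hadarean et al. 2015).

Two questions remain. The first is whether, for polynomial-time ontologies, a translation with a built-in order can simulate *all* native refutations. Running a reasoner on complete assignments does not obviously give short derivations of its nogoods. The second concerns targets that have an oracle of their own, such as disjunctive programs with minimality checks and dl-programs. Theorem 2 does not cover them, although Theorem 3 applies to dl-program solvers whose queries stay within $\mathbf{KA}(\mathcal O)$.

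## 8 Conclusion

For $\mathcal{SHI}$ ontologies, order-free translation that preserves normality matches native refutation length up to a polynomial exactly when the ontology is Datalog-rewritable. Beyond that boundary, no choice of auxiliary predicates prevents an exponential loss, even when entailment is tractable. Within it, translation is exponentially better on some inputs whenever explanations are unbounded. The boundary is decidable, so a system can determine from the ontology alone whether translating it away risks an exponential loss.
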